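# Demixing Through an Unknown Periodic Link: A Factorial Law and the Cost of Uniform Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noiseless observations are needed to demix two block-sparse vectors when the link is periodic, increasing on each period, and otherwise unknown. Suppose the components have sparsity $s$ and blocks of at least logarithmic length, their sum has norm at most $R$, and the target error is $\kappa$. To recover each fixed signal with constant probability, the optimal number $m$ of observations solves $m!=(R/\kappa)^{2s}$, up to an additive $O(s+\log\log(R/\kappa))$. This improves the count of Soltani and Hegde by a factor of order $\log m$, and the same factor can be gained in polynomial time. No such gain is possible if one design must recover all signals: then $s\log_2(R/12\kappa)$ observations are necessary, and asymptotically twice as many suffice. The gap comes from a single scalar, since the factorial rate returns if all signals are recovered only up to a rational multiple of small height.

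## 1 Introduction

### 1.1 Motivation

In nonlinear demixing, two structured vectors $\theta_1,\theta_2\in\mathbb R^n$ must be estimated from
$$y=g(X\beta),\qquad \beta=\Phi\theta_1+\Psi\theta_2. \tag{1}$$
Here $\Phi,\Psi$ are incoherent orthonormal bases, $X\in\mathbb R^{m\times n}$ is a design, and the link $g$ acts entrywise.

Soltani and Hegde [1] propose one algorithm for all periodic links that are monotone on each period. Their design is $X=DB$, where $B$ has $q$ rows and $D$ stacks $k$ diagonal matrices. Their Theorem 5 takes $k\asymp\log(Rq/\kappa)$ at constant failure probability. For long blocks, this gives $m=O(s\log(sR/\kappa))$.

Their algorithm is *link-oblivious*: it replaces $y$ by $\sin(y)$ and never evaluates $g$. This would suit a folding sensor with an uncalibrated response. However, the sine mapping cannot handle the whole class. If $g(t)=2t$ on $[0,2\pi)$, then $\sin g(t)=\sin 2t$. The mapped data then equal those produced by $2\beta$ under the ordinary sawtooth.

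We therefore ask what the best link-oblivious scheme can achieve, over all designs and all decoders.

### 1.2 Summary of contributions

Put $L=\ln(R/\kappa)$, and let
$$F(h)=\min\{m\ge1:\ m!\ge e^h\}=(1+o(1))\,\frac h{\ln h}.$$
For block length $b\ge\ln(en/s)$, the regime emphasized in [1], we prove the following bounds on $m$. The $o(1)$ terms in the table vanish as $L/\ln(2s)\to\infty$.

| Guarantee | Necessary | Sufficient |
|---|---|---|
| Each signal, with probability $3/4$ (Theorem 3) | $F(2sL)-1$ | $F(2sL)+O(s+\ln L)$ |
| All signals (Theorem 7) | $s\log_2(R/12\kappa)$ | $(2+o(1))\,s\log_2(R/\kappa)$ |
| All signals, up to a rational scalar of small height (Theorem 8) | $F(2sL)-O(1)$ | $(2+o(1))\,F(2sL)$ |

Thus an observation is worth about $\log_2m$ bits for a fixed signal, but only one to two bits when all signals must be recovered.

Theorem 3 also gives the leading term for every block length. In particular, if $n$ and $R/\kappa$ are polynomial in $s$, then $O(s)$ observations suffice even without block structure. Theorem 9 gives polynomial-time schemes with designs of the form $X=DB$. For long blocks and $R/\kappa\ge 24s$, they match the first two rows up to constants.

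### 1.3 Prior work

For *known* periodic links, the factorized design was introduced in [2] and developed in [1, 3]. Prasanna, Sriram and Murthy [4] show that $2s+1$ modulo observations identify every $s$-sparse vector exactly. The dependence on $R/\kappa$ in our bounds is therefore the price of not knowing the link.

The closest work in method is Boufounos's universal quantizer [5]. With a known square wave and dither, it attains uniform error roughly $2^{-m/(2d)}$ in dimension $d$. We follow its plan of consistent decoding, a two-point estimate, and a covering argument. Our two-point estimates concern permutations. Because there is no dither, they depend on whether the two signals are rationally related.

For *unknown* links, the guarantees in [6, 7, 8] cover far more general functions, but their errors decay polynomially in $m$. The recent paper [8] narrows the gap between uniform and nonuniform rates for discontinuous links, including the modulo link. Ranks are a classical tool for unknown monotone links [9]. Without periodicity they too give only polynomial decay, as in frame permutation quantization [10]. We know of no earlier superexponential rate for an unknown periodic link, or of the separation in the table.

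We borrow several tools. The uniform lower bound uses Dirichlet's pigeonhole argument, as in the rectification principle of [11]. The nonuniform lower bound uses random increasing sequences from [12, 13]. The fast algorithm uses standard coarse-to-fine unwrapping (see [14]) and model-based hard thresholding [15, 16].

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm. The *phase* of $t\in\mathbb R$ is its fractional part $\{t\}$, and $|t|_{\mathbb T}$ is its distance to $\mathbb Z$. The letter $C$ and all implied constants are absolute.

Let $b$ divide $s$ and $n$, and split the coordinates into blocks of length $b$. A vector is $(s,b)$ block-sparse if it is supported on at most $s/b$ blocks.

**Definition 1.** The bases are $\varepsilon$-incoherent if $|\langle\Phi u,\Psi v\rangle|\le\varepsilon\|u\|\|v\|$ for all $s$-sparse $u,v$.

Put $\Gamma=[\Phi\ \Psi]$. If both halves of $t\in\mathbb R^{2n}$ are $js$-sparse, splitting each half into $j$ pieces gives
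$$(1-j\varepsilon)\|t\|^2\le\|\Gamma t\|^2\le(1+j\varepsilon)\|t\|^2. \tag{2}$$

Throughout, $\varepsilon<1$ and $L\ge1$. Let $\mathcal S$ be the set of $\beta=\Phi\theta_1+\Psi\theta_2$ with $(s,b)$ block-sparse components and $\|\beta\|\le R$. It is a union of balls in $N=\binom{n/b}{s/b}^2$ *model subspaces*, each of dimension $d=2s$. Put
$$H=dL+\ln N .$$
Then $H\ge d\ge2$. We measure the error in $\beta$. If $\varepsilon<1/2$, then by (2) an estimate in $\mathcal S$ with error $\kappa$ gives the components with error at most $\kappa/\sqrt{1-2\varepsilon}$.

We normalize the period to one. Let $\mathcal G$ be the class of $1$-periodic functions that are strictly increasing on $[0,1)$.

**Definition 2.** A *scheme* is a design $X$ together with a decoder $y\mapsto\widehat\beta$, neither depending on $g$. It *succeeds* if $\|\widehat\beta-\beta\|\le\kappa$. Let $m_{\rm each}$ be the fewest rows in a randomized scheme that succeeds with probability at least $3/4$ for each fixed $(\beta,g)\in\mathcal S\times\mathcal G$. Let $m_{\rm all}$ be the fewest rows in a fixed scheme that succeeds for all $(\beta,g)$.

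The *pattern* of $\beta$ under $X$ records all comparisons $<,=,>$ between the phases $\{\langle x_i,\beta\rangle\}$, where the $x_i$ are the rows of $X$. For every $g\in\mathcal G$, it can be read from $y$.

We use two elementary facts. A $d$-dimensional ball of radius $r$ has a $\delta$-net of size at most $(3r/\delta)^d$ when $\delta\le r$. If a random variable has a unimodal density $\phi$, then its phase has a density $f$ with
$$|f-1|\le\sup\phi. \tag{3}$$
To see (3), note that each superlevel set of $\phi$ is an interval. The number of points of $u+\mathbb Z$ in an interval differs from its length by at most one.

## 3 Algorithms and analysis

### 3.1 Recovery of each signal

Let $c$ be a sufficiently large absolute integer, and set
$$W=\lceil H\rceil^c,\quad P=W^{10},\quad \eta=W^{-3},\quad \rho=\kappa W^{-40},\quad T_1=\frac{W^{50}}\kappa,\quad T_2=\frac{W^{22}}\kappa .$$
Since $H\ge2$, we may assume that $W$ exceeds any given absolute constant.

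> **Algorithm 1: Order-consistent demixing**
>
> **Design:** Stack $T_1G_1$ and $T_2G_2$, where $G_j\in\mathbb R^{m_j\times n}$ has independent standard Gaussian entries.
>
> **Output:** Any $\widehat\beta\in\mathcal S$ whose pattern agrees with the ordering of $y$.

The first group of rows will determine $\beta$ up to a rational multiple. The second group will determine that multiple.

**Theorem 3.** *We have*
$$F(dL)-1\ \le\ m_{\rm each}\ \le\ F(H)+C(s+\ln H).$$
*If $\varepsilon\le1/4$ and $R/\kappa\ge6\sqrt s$, then also $m_{\rm each}\ge H/\ln H-6s$.*

*Proof of the lower bounds.* The link is fixed before the design is drawn, so $y$ could reveal more than the pattern. We construct a random link that hides the rest, using the following result [12], [13, Theorem 10]:

> For every $Q$ and $\tau>0$, there is a random sequence of integers $a_1<\dots<a_Q$ in which any two subsequences of equal length have laws within total variation distance $\tau$.

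Let $\mu$ be a probability measure on $\mathcal S$ that gives mass at most $\alpha$ to every ball of radius $\kappa$. Suppose that, under each design with $m$ rows, $\mu$-almost all signals produce one of at most $J$ patterns. We claim that a randomized scheme with $m$ rows and success probability $3/4$ requires
$$J\alpha\ge3/4. \tag{4}$$

Draw $\beta\sim\mu$ independently of the scheme, and fix $\tau\in(0,1)$. Choose $Q\ge m$ so large that, with probability at least $1-\tau$, any two distinct phases differ by more than $1/Q$. Independently draw $(a_j)$ as above and $U_1,\dots,U_Q$ uniform on $[0,1/2]$. Define $g\in\mathcal G$ by
$$g(u)=a_j+U_j+\frac{\tau}{2m}(Qu-j+1),\qquad \frac{j-1}Q\le u<\frac jQ .$$

Condition on a scheme and a signal whose distinct phases are separated in this way. They lie in distinct intervals, so dropping the last term of $g$ changes the law of $y$ by at most $\tau$. By the cited result, $y$ is then within total variation $2\tau$ of the vector
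$$y'_i=a_{r_i}+U_{r_i},$$
where $r_i$ is the rank of the $i$th phase among the distinct phases.

Given the scheme, $(a_j)$ and $(U_j)$, the vector $y'$ depends only on the pattern. On input $y'$, the decoder thus has at most $J$ outputs and succeeds with probability at most $J\alpha$. Hence $3/4\le J\alpha+3\tau$. Letting $\tau\to0$ proves (4).

First let $\mu$ be uniform on the radius-$R$ ball of a model subspace $V$, so that $\alpha=e^{-dL}$. Rows $i$ and $j$ always tie if $x_i-x_j\perp V$, and otherwise tie with probability zero. So we may take $J=m!$. Now (4) gives $m!\ge\frac34e^{dL}$, and hence $(m+1)!\ge e^{dL}$.

For the last assertion, let $M=\lfloor R/(4\kappa\sqrt d)\rfloor\ge R/(8\kappa\sqrt d)$. On each of the $N$ supports, choose all $d$ coefficients from $\{3\kappa,6\kappa,\dots,3M\kappa\}$. By (2), this gives $NM^d$ signals in $\mathcal S$ at mutual distances greater than $2\kappa$. Apply (4) to their uniform distribution, with $J=m^m$:
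$$m\ln m\ge H-d\ln(8\sqrt d)-\ln(4/3).$$
It follows that $(m+3d)\ln(m+3d)\ge H$. Since $H>e$ here, $m+3d\ge H/\ln H$. ∎

The upper bound rests on two estimates. Call $a,a'\in\mathbb R^m$ *$\eta$-compatible* if there are $w,w'\in[0,1)^m$ such that

- $|a_i-w_i|_{\mathbb T}\le\eta$ and $|a'_i-w'_i|_{\mathbb T}\le\eta$ for all $i$, and
- one permutation puts both $w$ and $w'$ in nondecreasing order.

In the next two lemmas, $G$ is a standard Gaussian $m\times n$ matrix with $1\le m\le W$.

**Lemma 4.** *Suppose that $\|v\|\ge1/(5W)$, and that $\|pv-p'v'\|\ge W$ for all integers $|p|\le P$ and $1\le p'\le P$. Then $Gv$ and $Gv'$ are $\eta$-compatible with probability at most $e^{14}/m!$.*

*Proof.* Add independent noise with the triangular density on $[-\eta,\eta]$ to all $2m$ entries. If the vectors were $\eta$-compatible, they are now $2\eta$-compatible.

The two noisy phases of one row have a joint density with Fourier coefficients
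$$\gamma_p\gamma_{p'}\exp\!\big(-2\pi^2\|pv+p'v'\|^2\big),\qquad \gamma_p=\Big(\frac{\sin\pi\eta p}{\pi\eta p}\Big)^2 .$$
Here $\sum_p\gamma_p=1/\eta$ and $\sum_{|p|>P}\gamma_p\le2/(\pi^2\eta^2P)$. The terms of the Fourier series with $p'=0$ sum to the first marginal density $f_1(u)$. The remaining terms have total absolute value at most
$$\eta^{-2}e^{-2\pi^2W^2}+\frac4{\pi^2\eta^3P}\le\frac1W .$$
So the joint density at $(u,u')$ is at most $f(u):=f_1(u)+1/W$. We have $\int_0^1f=1+1/W$, and (3) gives $f_{\max}:=\sup f\le3W$.

Let $\Delta$ be the set of points of the $m$-torus that lie within $2\eta$, in every coordinate, of a nondecreasing vector in $[0,1)^m$. Each such point has a lift $u\in[-2\eta,1+2\eta]^m$ with $u_{i+1}\ge u_i-4\eta$. Extend $f$ periodically and substitute
$$t_i=\int_{-2\eta}^{u_i}f\ +\ 4\eta f_{\max}(i-1).$$
This map is injective, has Jacobian $\prod_if(u_i)$, and gives $0\le t_1\le\dots\le t_m\le\int_0^1f+4\eta mf_{\max}$. Hence
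$$\int_\Delta\prod_if(u_i)\,du\le\frac{(1+13/W)^m}{m!}\le\frac{e^{13}}{m!}.$$
The same substitution with $f\equiv1$ gives $\operatorname{vol}\Delta\le e/m!$.

A given permutation therefore witnesses $2\eta$-compatibility with probability at most $e^{14}/(m!)^2$. Summing over permutations completes the proof. ∎

**Lemma 5.** *Let $\lambda=p/p'\notin\{0,1\}$ be in lowest terms with $p'\ge1$, and let $\|v\|\ge p'W$. Then $Gv$ and $\lambda Gv$ are $\eta$-compatible with probability at most $2^{-m}e^{18\sqrt m}$.*

*Proof.* Put $K=\lceil\sqrt m\rceil$ and divide $[0,1)^2$ into a $K\times K$ grid. A *staircase* is a path of $2K-1$ cells from the lower left to the upper right, with steps up or right. There are at most $4^K$ staircases. If $w,w'$ witness compatibility, all the points $(w_i,w_i')$ lie in one staircase.

Fix a staircase $S$, let $u$ be uniform on $[0,1)$, and put $\xi(u)=(\{p'u\},\{pu\})$. We claim that
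$$\Pr(\xi(u)\in S)\le\frac12+\frac3K. \tag{5}$$

Suppose $|p|\ge2$. Choose $j$ with $jp'\equiv\lfloor|p|/2\rfloor \pmod{|p|}$. The shift $u\mapsto u+j/|p|$ fixes the second coordinate of $\xi$ and moves the first by at least $1/3$. If both points lie in $S$, their grid row contains at least $K/3$ cells of $S$. There are at most six such rows, and $\{pu\}$ is uniform. So $2\Pr(\xi(u)\in S)-1\le6/K$, which is (5).

The case $p'\ge2$ is symmetric. The remaining case is $\lambda=-1$. There $\xi(u)$ almost surely lies in an antidiagonal cell, and $S$ contains only one such cell. This proves (5).

The point $\xi(u)$ is within $\eta$ of a grid line with probability at most $4\eta K\le4/K$. Otherwise, moving its coordinates by at most $\eta$ does not change its cell.

For a Gaussian row $x$, the pair of phases is $\xi(u)$ with $u=\{\langle x,v\rangle/p'\}$. By (3), this $u$ has density at most $1+1/K$. The probability of compatibility is thus at most
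$$4^K\Big[\Big(1+\frac1K\Big)\Big(\frac12+\frac7K\Big)\Big]^m\le4^K2^{-m}e^{15m/K}\le2^{-m}e^{18\sqrt m}.\qquad∎$$

Let $\Lambda=\{p/p':p,p'\in\mathbb Z,\ |p|\le P,\ 1\le p'\le P\}$, so that $|\Lambda|\le3W^{20}$. Call $\beta,\beta'$ *commensurate* if $\beta'$ is within $\rho$ of $\Lambda\beta$ and $\beta$ is within $\rho$ of $\Lambda\beta'$.

**Proposition 6.** *Let $m_1,m_2\le W$, and put $\psi(m)=2^me^{-18\sqrt m}$. Consider two statements about $\beta\in\mathcal S$.*

*(A) Every $\beta'\in\mathcal S$ with the same pattern as $\beta$ under $T_1G_1$ is commensurate with $\beta$.*

*(B) Every $\beta'\in\mathcal S$ that is commensurate with $\beta$ and has the same pattern under $T_2G_2$ satisfies $\|\beta'-\beta\|\le\kappa$.*

*Each statement holds with probability at least $0.98$ under the corresponding condition:*

| | *For a fixed $\beta$* | *For all $\beta$ at once* |
|---|---|---|
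| (A) | $m_1!\ge e^HW^{56d}$ | $m_1!\ge e^{2H}W^{112d}$ |
| (B) | $\psi(m_2)\ge W^{21}$ | $\psi(m_2)\ge e^HW^{41d+21}$ |

*Proof.* By Gaussian concentration, outside an event of probability at most $2WN^2e^{-W^2/8}\le0.01$, every row $x$ of $G_1$ and $G_2$ satisfies
$$|\langle x,h\rangle|\le W\|h\|\quad\text{for all $h$ in a sum of two model subspaces.} \tag{6}$$
We intersect this event with the events below, without conditioning on it.

*(A)* For each $\beta$, fix a model subspace $V$ containing it. Let $\tilde\beta=T_1\beta$ if this vector has norm at least $1/(4W)$. Otherwise let $\tilde\beta$ be the positive multiple of $\beta$ with that norm. For $\beta=0$, take any vector of that norm in $V$.

Let $v(\beta)$ be a point nearest to $\tilde\beta$ in a fixed $W^{-4}$-net of the radius-$T_1R$ ball of $V$. Then
$$\|v(\beta)\|\ge\frac1{5W},\qquad \|v(\beta)-T_1\beta\|\le\frac1W,$$
and $v(\beta)$ takes at most $N(3W^{54}R/\kappa)^d\le e^HW^{55d}$ values.

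Suppose that $\beta\ne\beta'$ have the same pattern. By (6), rescaling a small nonzero $T_1\beta$ to $\tilde\beta$ keeps all inner products in $[-1/4,1/4]$, so it preserves the pattern. If one signal is zero, all phases of the other tie, and every permutation sorts them. In either case, one permutation sorts the phases of both $G_1\tilde\beta$ and $G_1\tilde\beta'$. By (6) again, $G_1v(\beta)$ and $G_1v(\beta')$ are $\eta$-compatible.

Apply Lemma 4 to the ordered pairs of net points that satisfy its hypothesis. At most $2e^HW^{55d}$ pairs involve a fixed $v(\beta)$, and there are at most $e^{2H}W^{110d}$ pairs in all. Under the respective condition, with probability at least $0.99$ none of these pairs is $\eta$-compatible.

On this event, $\|pv(\beta)-p'v(\beta')\|<W$ for some $|p|\le P$ and $1\le p'\le P$. Therefore
$$\Big\|\beta'-\frac p{p'}\beta\Big\|\le\frac{W+(P+1)/W}{T_1}\le\rho .$$
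The same holds with the two signals exchanged, which proves (A).

*(B)* Fix a $\rho$-net of each ball making up $\mathcal S$, with at most $e^HW^{41d}$ points in total. Assign to $\beta$ a net point $\beta_0$ within distance $\rho$ in the same subspace.

Suppose that $\beta'$ violates (B), and choose $\lambda\in\Lambda$ with $\|\beta'-\lambda\beta\|\le\rho$. Then $\lambda\ne1$. Since $\kappa<(P+1)\|\beta\|+\rho$, we have $\|\beta\|\ge\kappa/(3P)$. By symmetry, $\|\beta'\|\ge\kappa/(3P)>\rho$, so $\lambda\ne0$.

The vector $v=T_2\beta_0$ has norm at least $W^{12}/4\ge PW$. Also $\|\beta'-\lambda\beta_0\|\le(P+1)\rho$, and $WT_2(P+1)\rho\le\eta$. By (6), $G_2v$ and $\lambda G_2v$ are $\eta$-compatible.

By Lemma 5, this has probability at most $1/\psi(m_2)$ for each such pair $(\beta_0,\lambda)$. Sum over $\lambda$, and also over $\beta_0$ in the uniform case. The total is at most $3/W\le0.01$. ∎

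*Proof of the upper bound in Theorem 3.* We have $F(h)\ge\sqrt h$ and $W\le H^{2c}$. So for $h\ge H$ and every integer $j\ge0$,
$$\big(F(h)+4cj\big)!\ \ge\ e^hH^{2cj}\ \ge\ e^hW^j. \tag{7}$$
The conditions for a fixed $\beta$ therefore hold with $m_1=F(H)+224cd$ and $m_2=O(\ln W)$. Both numbers are at most $W$ when $c$ is large. With probability at least $0.96$, (A) and (B) hold together, and Algorithm 1 then succeeds for every $g\in\mathcal G$. ∎

If $b\ge\ln(en/s)$, then $\ln N\le d$, so $F(H)\le F(dL)+d$. This gives the first row of the table in Section 1.2. For arbitrary $b$, under the extra hypotheses of Theorem 3,
$$m_{\rm each}=(1+o(1))\frac H{\ln H}+O(s)\qquad(H\to\infty).$$

### 3.2 Recovery of all signals

Lemma 5 gives only exponential decay for rational multiples. The next theorem shows that no design avoids this loss.

**Theorem 7.** *We have*
$$s\log_2\frac R{12\kappa}\ \le\ m_{\rm all}\ \le\ \frac H{\ln2}+C\Big(\frac H{\ln H}+s\ln H\Big).$$
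*The lower bound holds even if the link is known to be one of*
$$g_1(t)=2\{t\},\qquad g_2(t)=\{t\}+\mathbf 1[\{t\}\ge1/2].$$

*Proof.* Both links lie in $\mathcal G$. Checking the phases in $[0,1/4)$ and in $(3/4,1)$ shows that
$$g_1(t)=g_2(2t)\quad\text{whenever }|t|_{\mathbb T}<1/4. \tag{8}$$

Take a maximal $3\kappa$-separated subset of the radius-$R/4$ ball in a model subspace. It has at least $(R/12\kappa)^d$ points. If this number exceeds $4^m$, two of the points have phases in the same quarter of $[0,1)$ in every row. Their difference $\beta$ satisfies
$$3\kappa\le\|\beta\|\le R/2,\qquad |\langle x_i,\beta\rangle|_{\mathbb T}<1/4\ \text{ for all }i .$$
By (8), $g_1(X\beta)=g_2(X(2\beta))$. Both $\beta$ and $2\beta$ lie in $\mathcal S$, and no estimate is within $\kappa$ of both. Hence $4^m\ge(R/12\kappa)^{2s}$.

For the upper bound, use the uniform conditions of Proposition 6. By (7), they hold with
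$$m_1=F(2H)+448cd,\qquad m_2=\frac H{\ln2}+O(\sqrt H+d\ln W).$$
Both numbers are $O(cH\ln H)$, hence at most $W$. Fix a design for which (A) and (B) hold for all $\beta$, and run Algorithm 1. ∎

The obstruction survives an arbitrarily small calibration error. For an integer $j\ge2$, let $g\in\mathcal G$ be continuous on $[0,1)$ with $g(0)=0$, slope $1-1/j$ on $[1/4,3/4]$, and slope $1+1/j$ elsewhere. Then $g(jt)=\{(j+1)t\}$ whenever $|t|_{\mathbb T}<1/(4j)$. Repeat the proof with $4j$ intervals, the radius $R/(2j+2)$, and the signals $j\beta$ and $(j+1)\beta$. A fixed scheme that handles both $g$ and the sawtooth needs
$$m\ge\frac{2s}{\ln(4j)}\,\ln\frac{R}{6(j+1)\kappa}.$$

In these examples only the scale of the signal is ambiguous. Everything else can be recovered uniformly at the factorial rate.

**Theorem 8.** *There is a fixed scheme with $F(2H)+O(s)$ rows that has the following property. For every $(\beta,g)\in\mathcal S\times\mathcal G$, its output satisfies $\|\beta-(p/p')\widehat\beta\|\le\kappa$ for some integers $|p|\le H^C$ and $1\le p'\le H^C$.*

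*Proof.* Run Algorithm 1 with only the first group of rows, chosen as in Theorem 7 so that (A) holds for all signals. Then $\beta$ and $\widehat\beta$ are commensurate, and $P\le H^{20c}$. ∎

Conversely, almost all signals in a model subspace produce one of at most $m!$ patterns. A guarantee for all links allows the decoder to use one output per pattern, and each output covers at most $3H^{2C}$ balls of radius $\kappa$. So any such scheme has $3H^{2C}m!\ge e^{dL}$. For long blocks, this gives $m\ge F(dL)-O(1)$.

### 3.3 Polynomial-time recovery

Algorithm 1 searches over $\mathcal S$. We now return to the architecture of [1] and replace its sine mapping by a rank mapping.

Let $q=\lceil C(s+\ln N)\rceil$ with $C$ large, and let $B\in\mathbb R^{q\times n}$ be standard Gaussian. Set
$$Z=2\sqrt q\,R,\quad K=\lceil(qL)^{1/4}\rceil,\quad k=\lceil\log_K(10Z/\kappa)\rceil,\quad t_r=\frac{K^{r-1}}{4Z},\quad T=400Kq^{3/2}t_k .$$
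The design is $X=DB$, where $D$ stacks $2k$ diagonal blocks. The first $k$ blocks are $t_1I,\dots,t_kI$. The other $k$ are *calibration blocks*, with independent diagonal entries uniform on $[-T,T]$.

Write $y_{r,l}$ for observation $l$ of block $r$. Let $[t]\in[-1/2,1/2)$ be the residue of $t$ modulo one. Let $\mathcal P$ keep the $s/b$ blocks of largest norm in each half of a vector.

> **Algorithm 2: Rank-mapped demixing**
>
> **Stage 1 (mapping).** For $r\le k$ and $l\le q$, let $\widehat u_{r,l}$ be the fraction of calibration observations that are strictly smaller than $y_{r,l}$.
>
> **Stage 2 (unwrapping).** Start from $\widehat z=0$. For $r=1,\dots,k$ and each $l$, set $\widehat z_l\leftarrow\widehat z_l+[\widehat u_{r,l}-t_r\widehat z_l]/t_r$.
>
> **Stage 3 (demixing).** Put $A=B\Gamma/\sqrt q$ and $\widehat\theta=0$. Repeat $\widehat\theta\leftarrow\mathcal P\big(\widehat\theta+A^T(\widehat z/\sqrt q-A\widehat\theta)\big)$ for $\lceil\log_2(40R/\kappa)\rceil$ steps. Return $\widehat\theta$ and $\widehat\beta=\Gamma\widehat\theta$.

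**Theorem 9.** *Let $\varepsilon\le1/30$.*

*(a) Algorithm 2 uses $O(q+qL/\ln(qL))$ observations. For each $\beta\in\mathcal S$, with probability at least $3/4$, it succeeds for every $g\in\mathcal G$.*

*(b) A variant with $O(q(L+\ln q))$ observations succeeds for all $(\beta,g)$ at once, with probability at least $3/4$ over $B$.*

*Both decoders use a number of arithmetic operations polynomial in $n$ and $L$.*

*Proof.* In (a), the counts of observations and operations follow from the parameters.

If $q\ge Cd$, then $\|Bv\|^2/q$ lies between $0.9\|v\|^2$ and $1.1\|v\|^2$ on any fixed subspace of dimension at most $3d$, except with probability $2e^{-\Omega(q)}$ [17, Corollary 5.35]. With probability at least $0.99$, this holds on all $N^3$ sums of three model subspaces. On that event, $z=B\beta$ satisfies $|z_l|\le2\sqrt q\|\beta\|\le Z$.

*Stage 1.* Put $u_{r,l}=\{t_rz_l\}$. We show that
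$$|\widehat u_{r,l}-u_{r,l}|\le\frac1{4K}\quad\text{for all }r,l. \tag{9}$$
This is immediate if $\beta=0$. Otherwise, with probability at least $0.98$, all $|z_{l'}|\ge\|\beta\|/(50q)$. Condition on $B$.

The estimate $\widehat u_{r,l}$ is the fraction of calibration phases below $u_{r,l}$, whatever the link. By (3), a calibration phase from row $l'$ has a density $f$ with $|f-1|\le1/(2T|z_{l'}|)$. Integrating $f-1$ from the nearer endpoint of $[0,1]$ gives
$$\Big|\int_0^{u_{r,l}}f\ -\ u_{r,l}\Big|\le\frac{|t_rz_l|_{\mathbb T}}{2T|z_{l'}|}\le\frac{50q^{3/2}t_k}T=\frac1{8K}.$$
The norm of $\beta$ cancels, so small signals need no separate treatment.

By Hoeffding's inequality, (9) fails with probability at most $2kq\exp(-kq/(32K^2))$. For large $C$ we have $kq\ge qL/\ln K\ge K^3$, so this probability is at most $0.01$.

*Stage 2.* Suppose $|z_l-\widehat z_l|\le1/(4t_r)$ before step $r$, as is true for $r=1$. By (9), the number
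$$t_r(z_l-\widehat z_l)+(\widehat u_{r,l}-u_{r,l})$$
lies in $(-1/2,1/2)$, so it equals the residue used in the update. The new error is at most $1/(4Kt_r)=1/(4t_{r+1})$. After $k$ steps, $|z_l-\widehat z_l|\le ZK^{-k}\le\kappa/10$.

*Stage 3.* With $\theta=[\theta_1;\theta_2]$, we now have $\widehat z/\sqrt q=A\theta+e$ with $\|e\|\le\kappa/10$. Consider one step $\widehat\theta\mapsto\theta^+=\mathcal P(w)$. Let $J$ be the union of the supports of $\theta$, $\widehat\theta$ and $\theta^+$. By (2) and the property of $B$, the eigenvalues of $A_J^TA_J$ lie in $[0.81,1.21]$.

Optimality of the projection gives $\|\theta^+-w_J\|\le\|\theta-w_J\|$. Hence
$$\|\theta^+-\theta\|\le2\|w_J-\theta\|\le\tfrac12\|\widehat\theta-\theta\|+2.2\|e\| .$$
Since $\|\theta\|\le2R$, the final error in $\theta$ is at most $\kappa/2$. Thus $\|\widehat\beta-\beta\|\le\kappa$, which proves (a).

For (b), use only the blocks $2^rI/(4Z)$ for $r=0,\dots,k'$, where $k'=\lceil\log_2(40Z/\kappa)\rceil$. For $u\in[0,1)$, we have $\{2u\}<u$ exactly when $u\ge1/2$. Comparing consecutive blocks therefore reveals the first $k'$ binary digits of $\{z_l/(4Z)\}$. Since $|z_l|\le Z$, these digits determine $z_l$ to within $\kappa/10$. Stage 3 then applies to every signal. ∎

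For $b\ge\ln(en/s)$ we have $q=O(s)$. If also $R/\kappa\ge24s$, Theorems 3 and 7 show that both counts are optimal up to constants. When $R/\kappa$ is polynomial in $s$, Algorithm 2 needs only a constant number of diagonal blocks, where [1] uses order $\log s$.

## 4 Conclusions

For an unknown periodic link that increases on each period, the sample count of [1] can be improved by a factor of order $\log m$. For long blocks, the optimum is the inverse factorial of $(R/\kappa)^{2s}$, up to an additive $O(s+\ln L)$. For uniform recovery, order $s\log(R/\kappa)$ is necessary, because every shorter design confuses some signal with its double.

The uniform bounds still differ by a factor of two, and our polynomial-time schemes do not attain the leading constants. All results concern noiseless observations, and the absolute constants are not optimized. The lower bound of Theorem 3 uses very irregular links, so smoother classes may allow faster nonuniform rates.

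## References

[1] M. Soltani and C. Hegde, "Demixing structured superposition signals from periodic and aperiodic nonlinear observations," arXiv:1708.02999, 2017.

[2] M. Soltani and C. Hegde, "Stable recovery of sparse vectors from random sinusoidal feature maps," arXiv:1701.06607, 2017.

[3] V. Shah, M. Soltani, and C. Hegde, "Reconstruction from periodic nonlinearities, with applications to HDR imaging," arXiv:1710.00109, 2017.

[4] D. Prasanna, C. Sriram, and C. R. Murthy, "On the identifiability of sparse vectors from modulo compressed sensing measurements," *IEEE Signal Process. Lett.*, 2021.

[5] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inform. Theory*, 2012.

[6] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Inf. Inference*, 2017.

[7] M. Genzel and A. Stollenwerk, "A unified approach to uniform signal recovery from non-linear observations," arXiv:2009.09185, 2020.

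[8] P. Abdalla, R. Balan, and J. Chen, "Uniform recovery of structured signals from nonlinear observations: Improved error rates," arXiv:2604.20075, 2026.

[9] A. K. Han, "Non-parametric analysis of a generalized regression model," *J. Econometrics*, 1987.

[10] H. Q. Nguyen, V. K. Goyal, and L. R. Varshney, "Frame permutation quantization," *Appl. Comput. Harmon. Anal.*, 2011.

[11] Y. Bilu, V. Lev, and I. Ruzsa, "Rectification principles in additive number theory," *Discrete Comput. Geom.*, 1998.

[12] S. K. Jakobsen and C. Orlandi, "How to bootstrap anonymous communication," *Proc. ITCS*, 2016.

[13] S. K. Jakobsen, T. B. Sørensen, and V. Conitzer, "Timeability of extensive-form games," arXiv:1502.03430, 2015.

[14] H. Zhao, B. Shi, C. Fernandez-Cull, S.-K. Yeung, and R. Raskar, "Unbounded high dynamic range photography using a modulo camera," *Proc. ICCP*, 2015.

[15] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

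[16] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inform. Theory*, 2010.

[17] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.
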